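# DROP THE ANCHOR, KEEP THE RATE: OPTIMAL CALIBRATION FROM A NOISY LIE BRACKET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a noisy table of Lie brackets suffice to compute the matrices behind it? The existing calibration theorem for $\mathfrak{sl}_q$ also needs a spectrally separated anchor, and its noise tolerance vanishes as $q$ grows. We remove both restrictions. From a table with arbitrary Frobenius error $\eta$ and a conditioning bound $K$, a deterministic polynomial-time algorithm recovers the defining representation with error $\mathrm{poly}(K)\,\eta/\sqrt q$. This holds for every $\eta$ and remains informative when the noise is a constant fraction of the table's norm. For $\eta\le\sqrt q/\mathrm{poly}(K)$, the error improves to $K^2\eta/\sqrt q$. Lower bounds match the first rate at fixed $K$ and the second up to an absolute constant. The main tool is a descent that removes copies of the defining representation from the regular one and repairs its own error in every round.

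## 1 Introduction

*Invent the Questions, Compile the Consequences* (Anonymous, 2027; below, IQ) learns executable coordinates from scalar feedback. Its central result, Theorem 4.2, turns a measured bracket table into an approximate representation of $\mathfrak{sl}_q$. That representation then decodes states and applies tools.

The theorem has two costs. First, it needs an *anchor*: a measured element with separated real eigenvalues. IQ weakens this to one separated eigenvalue somewhere in a catalogue, but explicitly makes no claim for the table alone. Second, its guarantee deteriorates quickly with dimension. For $q\ge3$, equations (27)–(28) of IQ give an error factor of order at least $q^6K^{22}$ and a noise threshold below its reciprocal. The table itself has norm of order $q^{3/2}$.

We show that neither cost is necessary, and we determine the correct rate.

| | IQ, Theorem 4.2 | Theorem 4.1 below |
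|---|---|---|
| Anchor | required | none |
| Noise range at fixed $K$ | $O(q^{-6})$ | unrestricted; informative up to order $q^{3/2}$ |
| Small-noise error factor, aligned as in IQ | $\Omega(q^6K^{22})$ | $K^4/\sqrt q$ |
| Error norm | operator | Frobenius, hence also operator |

The difficulty at large noise is that errors can concentrate. Erasing the action on a minimal left ideal changes the multiplication table by only a $q^{-1/2}$ fraction of its norm. No single ideal can therefore be trusted. Our algorithm uses only subspaces that are spread over the whole table.

## 2 Related Work

**Algebraic calibration.** IQ is the closest work. We retain its route from the bracket, through an invariant cubic, to matrix multiplication. The underlying identities and exact splitting algorithms are classical (Haber, 2021; Ivanyos et al., 2012). Our last stage is a Newton iteration in the tradition of cohomological rigidity (Crainic et al., 2014; IQ, Proposition A.4).

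**Dimension-free stability.** Gowers and Hatami (2017) round approximate group representations by dilation into the regular representation. We use an algebra version of that dilation. Kitaev (2024) proves dimension-free stability of approximate $C^*$-algebras, alternating construction with error reduction as we do. Alekseev and Thom (2026) prove uniform stability of matrix algebras in the normalized Hilbert–Schmidt norm. These are existence theorems with a given unitary or $*$-structure. Here no such structure is given, and the representation must be computed.

**Numerical decomposition.** Splitting a representation with an element of its commutant is standard (Maehara & Murota, 2011; Rosset et al., 2019). So is rescaling a general linear problem to an orthogonal one (Allen-Zhu et al., 2018). Chizewer et al. (2026) approximate orbit distances for random tensors, using the simple spectra of their flattenings. For $\mathfrak{sl}_q$ in orthonormal coordinates, those spectra are completely degenerate.

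**Robust spectral methods.** We borrow the truncation of tensor flattenings from Schramm and Steurer (2017) and the averaging of spectral cuts from Connes (1976). Convex programs over density matrices also recover delocalized eigenvectors in Hopkins et al. (2026).

## 3 Input and Calibration Objective

Let $q\ge2$, $n=q^2-1$, and $\mathfrak g=\mathfrak{sl}_q(\mathbb R)$ with the Frobenius inner product. Let $W$ be Euclidean of dimension $n$. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for the root sum of squares of all entries in orthonormal bases.

Fix $K\ge1$. A linear map $S:W\to\mathfrak g$ is *admissible* if $\|S\|,\|S^{-1}\|\le K$. The input consists of $K$, a number $\eta>0$, and a bilinear table $\widehat\mu$ such that

$$\|\widehat\mu-\mu_S\|_F\le\eta,\qquad \mu_S(x,y)=S^{-1}[Sx,Sy],\tag{1}$$

for an unknown admissible $S$. The error may be adversarial, and $\widehat\mu$ need not satisfy any identity. The norm $\|\mu_S\|_F$ is within a factor $K^3$ of $\sqrt{2qn}$.

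The table determines $S$ only up to $\mathrm{Aut}(\mathfrak g)$. This group consists of the conjugations $\mathrm{Ad}_g$, $g\in GL_q(\mathbb R)$, and their compositions with $X\mapsto-X^\top$. Automorphisms need not be isometries. We therefore bound both $\widehat\rho-\alpha S$, as IQ does, and the error $\alpha^{-1}\widehat\rho-S$ in the true frame.

Costs count real arithmetic operations, comparisons, square roots, and symmetric eigendecompositions or singular value decompositions of polynomial size. Our convex programs are bounded and strictly feasible with explicit margins. They are solved only to a stated additive accuracy, which takes polynomial time (Grötschel et al., 1988).

## 4 From a Noisy Bracket to a Representation

### 4.1 Upper and lower bounds

**Theorem 4.1 (Calibration without an anchor).** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Put $\Gamma=(2K)^C$. Under* (1), *the algorithm returns an invertible $\widehat\rho:W\to\mathfrak g$ for which some $\alpha\in\mathrm{Aut}(\mathfrak g)$ satisfies:*

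*(a) For every $\eta>0$,*

$$\|\widehat\rho-\alpha S\|_F\le\frac{\Gamma\eta}{\sqrt q},\qquad\|\alpha^{\pm1}\|,\ \|\widehat\rho^{\pm1}\|\le\Gamma.$$

*(b) If $\eta\le\sqrt q/\Gamma$, then also*

$$\|\alpha^{-1}\widehat\rho-S\|_F\le\frac{K^2\eta}{\sqrt q},\qquad\|\widehat\rho-\alpha S\|_F\le\frac{K^4\eta}{\sqrt q},\qquad\|\widehat\rho^{\pm1}\|\le2K^3.$$

*The cost is polynomial in $q$, $K$ and $\log(2+1/\eta)$.*

**Theorem 4.2 (Matching lower bounds).** *Let $K\ge2$. In each case below there are two admissible maps satisfying* (1) *for the same table. Every linear $\rho:W\to\mathfrak g$ obeys the stated bound for at least one of them, denoted $S$.*

*(a) If $\eta\le q^{3/2}$, then $\inf_\alpha\|\alpha^{-1}\rho-S\|_F\ge\eta/(8\sqrt q)$.*

*(b) If $\eta\le\sqrt q/K^3$, then $\inf_\alpha\|\alpha^{-1}\rho-S\|\ge K^2\eta/(70\sqrt q)$.*

Thus, for $K\ge2$, the true-frame rate in Theorem 4.1(b) is minimax optimal within a factor of $70$, in both operator and Frobenius norm.

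### 4.2 The construction

**Recover the product.** IQ finds the invariant cubic as a smallest singular vector. We solve a semidefinite version of that problem, with a constraint that prevents the solution from concentrating on a few coordinates. This gives matrix multiplication with relative error $\mathrm{poly}(K)\,\eta/q^{3/2}$.

**Make the coordinates orthonormal.** The product defines a completely positive map. An approximate eigenvector of that map, together with the trace form, gives a change of coordinates. Afterwards the table approximates multiplication in an unknown orthonormal basis of $M_q=\mathbb R^{q\times q}$.

**Descend to one copy.** Left multiplication contains $q$ copies of the defining representation. The next theorem extracts one.

**Theorem 4.3 (Matrix algebras at constant relative noise).** *There is an absolute $c>0$ with the following property. Let $(X_a)_{a\le q^2}$ be an unknown orthonormal basis of $M_q$, and let $L_a$ be the matrix of left multiplication by $X_a$ in this basis. Suppose*

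$$\sum_a\|\widehat L_a-L_a\|_F^2\le\zeta^2q^3,\qquad\zeta\le c.$$

*From $(\widehat L_a)$, a deterministic polynomial-time algorithm computes $\pi_a\in M_q$ such that, for some orthogonal $U$,*

$$\sum_a\|\pi_a-UX_aU^\top\|_F^2\le(18\zeta)^2q^2.$$

**Why errors do not accumulate.** Each round embeds the current approximate representation in a multiple of the regular one, averages a positive matrix there, and takes a spectral cut. The old error affects where the cut falls. How nearly invariant the cut is depends only on $\zeta$. Each round therefore lowers the multiplicity and ends with the same error bound.

**Refine.** When $\eta\le\sqrt q/\Gamma$, the preceding output lies in the basin of a Newton iteration that attains the sharp rate.

## 5 Consequences for Rigidity and Decoding

**Corollary 5.1 (Global rigidity).** *Any admissible $S,S'$ satisfy*

$$\inf_\beta\|\beta S'-S\|_F\le2\Gamma^2\,\|\mu_S-\mu_{S'}\|_F/\sqrt q,$$

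*where $\beta$ ranges over $\mathrm{Aut}(\mathfrak g)$.*

*Proof.* If the brackets agree, $SS'^{-1}$ is an automorphism. Otherwise run the algorithm on $\mu_S$ with $\eta=\|\mu_S-\mu_{S'}\|_F$. Its output is within $\Gamma\eta/\sqrt q$ of both $\alpha S$ and $\alpha'S'$. Take $\beta=\alpha^{-1}\alpha'$. □

IQ decodes a response $r\in W^*$ by solving $\mathrm{tr}(M\,Sx)=r(x)$ for $M\in\mathfrak g$. Let $\widehat M$ solve the same equation with $\widehat\rho$ and a measured response $\widehat r$, and put $\rho'=\alpha^{-1}\widehat\rho$. Then

$$\mathrm{tr}\big((\alpha^{-1}\widehat M-M)\rho'x\big)=(\widehat r-r)(x)+\mathrm{tr}\big(M(S-\rho')x\big).$$

In case (b) we have $\|\rho'^{-1}\|\le2K$ (Appendix D), so

$$\|\alpha^{-1}\widehat M-M\|_F\le2K\big(\|\widehat r-r\|+K^2\|M\|_F\,\eta/\sqrt q\big).$$

## 6 Discussion and Limitations

The bracket table and the bounds $K,\eta$ suffice for calibration at the optimal rate. The result covers one split type-A factor. It does not change IQ's conditions for acquiring the table, choosing an orientation, or fixing a native frame.

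The exponent $C$ is not optimized. For fixed $q$ and large $K$, we do not claim that the range in part (b) contains IQ's range, although part (a) always applies. The sharp dependence on $K$ remains open at larger noise, and for the error $\widehat\rho-\alpha S$. The running time has high degree, and we give neither a bit-complexity analysis nor experiments.

## PROOF GUIDE

Appendix A collects perturbation rules. Appendix B recovers the product in orthonormal coordinates. Appendices C, D and E prove Theorems 4.3, 4.1 and 4.2, respectively.

We write $a\lesssim b$ for $a\le(2K)^{C'}b$ with $C'$ absolute. All such bounds are effective, so the algorithm may use them. The notation $O(\cdot)$ hides only absolute constants.

## A ESTIMATES THAT SURVIVE CONSTANT RELATIVE NOISE

We use two standard matrix facts (Bhatia, 1997). The Euclidean distance between the ordered eigenvalue lists of symmetric matrices, or the singular value lists of arbitrary matrices, is at most their Frobenius distance (Hoffman–Wielandt, Mirsky). For symmetric $M$, a top-$r$ eigenprojector maximizes $\langle M,P\rangle$ among rank-$r$ orthogonal projectors (Ky Fan).

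For symmetric $M,M'$ with orthonormal eigenpairs $(a_i,u_i)$ and $(b_l,v_l)$, expansion in the two bases gives

$$\|f(M)-h(M')\|_F^2=\sum_{i,l}\langle u_i,v_l\rangle^2\,(f(a_i)-h(b_l))^2.\tag{2}$$

A three-way tensor $T$ has three flattenings, each separating one slot from the other two. Let $\|T\|_\flat$ be the largest of their operator norms.

**Lemma A.1 (Clipping).** *Given bounds $b_1,b_2,b_3$, truncate the singular values of the $i$th flattening at $b_i$, for $i=1,2,3$ in turn. The result satisfies all three bounds. Its Frobenius distance to any tensor satisfying them has not increased.*

*Proof.* Each truncation is the Euclidean projection onto a convex set. It also applies a contraction to one slot, which cannot increase any flattening norm. □

Put $\epsilon=\eta/q^{3/2}$. For objects whose slots have dimension at most $q^2$, call an estimate *accurate* if

$$\begin{aligned}&\text{matrices:}&&\|M\|,\|\widehat M\|\lesssim1,&&\|\widehat M-M\|_F\lesssim\epsilon q;\\&\text{tensors:}&&\|T\|_\flat,\|\widehat T\|_\flat\lesssim\sqrt q,&&\|\widehat T-T\|_F\lesssim\epsilon q^{3/2}.\end{aligned}$$

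Clipping enforces the bound on $\|\widehat T\|_\flat$ whenever the other two hold.

**Lemma A.2 (Closure).** *Accurate estimates of the inputs yield accurate estimates of:*

1. *sums, matrix products, and a matrix applied to one slot of a tensor;*
2. *the matrix $q^{-1}\sum_{i,j}T_{aij}T'_{bij}$, for any ordering of the slots;*
3. *$M^{-1}$ and $|M|^{\pm1/2}$, if $M,\widehat M$ are symmetric and $\|M^{-1}\|\lesssim1$.*

*They also determine $q^{-3}\langle T,T'\rangle$ with error $\lesssim\epsilon$.*

*Proof.* Replace one factor at a time. A matrix acting on a slot satisfies

$$\|MT\|_F\le\min\{\|M\|\|T\|_F,\ \|M\|_F\|T\|_\flat\},\qquad\|MT\|_\flat\le\|M\|\|T\|_\flat.$$

This proves item 1. Item 2 is a product of two flattenings. For item 3, the spectrum of $M$ lies in a known set $\{1/b\le|t|\le b\}$ with $b\lesssim1$. Extend the scalar function from this set to $\mathbb R$ with supremum and Lipschitz constant $\lesssim1$. Apply the extension to $\widehat M$ and use (2). The last claim follows from $\|T\|_F\le q\|T\|_\flat$. □

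## B THE PRODUCT AND ITS COORDINATES

### B.1 Product recovery

For an orthonormal basis $(E_a)$ of $\mathfrak g$, we have $\mathrm{ad}_X^\top=\mathrm{ad}_{X^\top}$ and

$$\mathrm{tr}(\mathrm{ad}_X\mathrm{ad}_Y)=2q\,\mathrm{tr}(XY),\qquad\sum_a\mathrm{ad}_{E_a}^\top\mathrm{ad}_{E_a}=\sum_a\mathrm{ad}_{E_a}\mathrm{ad}_{E_a}^\top=2qI.\tag{3}$$

Let $D_0(X,Y,Z)=\frac12\mathrm{tr}((XY+YX)Z)$ on $\mathfrak g$. Each flattening of $D_0$ has Gram matrix $c_qI$, where $c_q=(q^2-4)/(2q)$. For $q\ge3$, $D_0$ spans the invariant symmetric cubics (Haber, 2021; IQ, Lemma A.5).

Write $\mu=\mu_S$, $D=D_0(S\cdot,S\cdot,S\cdot)$ and $B(x,y)=\mathrm{tr}(Sx\,Sy)$. On $\mathcal E=\mathbb R\oplus W$, define

$$F(a,x)=aI/\sqrt q+Sx,\qquad m(y,z)=F^{-1}(Fy\,Fz).$$

Then $\|F^{\pm1}\|\le K$, $\|B^{\pm1}\|\le K^2$ and $\|m\|_\flat\le K^3\sqrt q$.

**Lemma B.1.** *After possibly replacing $S$ by $x\mapsto-(Sx)^\top$, accurate estimates of $B$ and $m$ are computable in time polynomial in $q,K,1/\epsilon$.*

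*Proof.* By (3), $\|\mu\|_\flat\le K^3\sqrt{2q}$. Clipping $\widehat\mu$ makes it accurate and preserves (1). Since $B(x,y)=\mathrm{tr}(\mu(x,\cdot)\mu(y,\cdot))/(2q)$, Lemma A.2 gives accurate estimates of $B^{\pm1}$. If $q=2$, then $D=0$. For $q\ge3$ we estimate $D$ as follows.

*Gap.* For a bilinear $\nu$ and $T\in\mathrm{Sym}^3W^*$, use IQ's operator

$$(\mathcal L_\nu T)(a;x,y,z)=T(\nu(a,x),y,z)+T(x,\nu(a,y),z)+T(x,y,\nu(a,z)).$$

When $S=I$, the operator $\mathcal L_\mu^\top\mathcal L_\mu$ is the Casimir operator of the trace form. Its eigenvalue on a nontrivial irreducible module is at least its minimum on the fundamental modules (Humphreys, 1972). That minimum is $\min_i i(q-i)(q+1)/q\ge q/2$. Transporting three input slots and four output slots by $S$ gives

$$\|\mathcal L_\mu T\|_F\ge K^{-7}\sqrt{q/2}\;\mathrm{dist}(T,\mathbb RD).\tag{4}$$

*Program.* Over symmetric operators $X$ on $\mathrm{Sym}^3W^*\subset(W^*)^{\otimes3}$, solve to accuracy $\epsilon^2$

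$$\min\ \mathrm{tr}(\mathcal L_{\widehat\mu}X\mathcal L_{\widehat\mu}^\top)\quad\text{subject to}\quad X\succeq0,\quad\mathrm{tr}X=1,\quad\mathrm{tr}_{23}X\preceq2K^{12}I/n.$$

Here $\mathrm{tr}_{23}$ is the partial trace over the last two slots. The normalized identity has partial trace $I/n$ and is strictly feasible. Put $T=D/\|D\|_F$. Then $TT^\top$ is feasible, because $\|D\|_\flat\le K^3\sqrt{c_q}$ and $\|D\|_F\ge K^{-3}\sqrt{nc_q}$.

Let $\Delta_a=(\widehat\mu-\mu)(e_a,\cdot)$, with $(e_a)$ an orthonormal basis. For every feasible $X$, each of the three terms of $\mathcal L_{\widehat\mu-\mu}X^{1/2}$ has squared norm

$$\sum_a\mathrm{tr}\big(\Delta_a^\top(\mathrm{tr}_{23}X)\Delta_a\big)\le2K^{12}\eta^2/n\lesssim\epsilon^2q.$$

Apply this first to $TT^\top$ and then to the computed $X$. It gives $\|\mathcal L_\mu X^{1/2}\|_F^2\lesssim\epsilon^2q$. By (4), $1-\langle T,XT\rangle\lesssim\epsilon^2$, so

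$$\|X-TT^\top\|_F^2\le2-2\langle T,XT\rangle\lesssim\epsilon^2.$$

A top unit eigenvector $\widehat T$ defines a nearest rank-one projector to $X$. Hence $\|\widehat T\mp T\|_F\lesssim\epsilon$ for one sign. Replacing $S$ by its negative transpose preserves $\mu$, $B$ and admissibility, and negates $D$. We may thus assume $\|\widehat T-T\|_F\lesssim\epsilon$.

*Scale.* After clipping, $\sqrt{nc_q}\,\widehat T$ accurately estimates $\sqrt{nc_q}\,T$. Since $D_0$ is unchanged by transposing all three arguments,

$$s:=\langle T,(B^{-1})^{\otimes3}T\rangle=nc_q/\|D\|_F^2\in[K^{-6},K^6].$$

Lemma A.2 estimates $s$ with error $\lesssim\epsilon$. Project the estimate onto this interval. The formula $D=\sqrt{nc_q/s}\,T$ then gives an accurate estimate of $D$.

*Product.* For all $q\ge2$, substitute the estimates in the identity

$$m((a,x),(b,y))=\Big(\frac{ab+B(x,y)}{\sqrt q},\ \frac{ay+bx}{\sqrt q}+B^{-1}D(x,y,\cdot)+\tfrac12\mu(x,y)\Big)$$

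and clip. □

### B.2 Orthonormal coordinates

**Lemma B.2.** *There are $g\in GL_q(\mathbb R)$ and $N\in GL(\mathcal E)$ such that $\|g^{\pm1}\|\lesssim1$ and $O=\mathrm{Ad}_g\,FN$ is an isometry onto $M_q$. Accurate estimates of $N^{\pm1}$ are computable in time polynomial in $q,K,1/\epsilon$.*

*Proof.* Identify $M_q$ with $\mathbb R^q\otimes\mathbb R^q$, so that $A\otimes A'$ acts as $X\mapsto AXA'^\top$. For an orthonormal basis $(e_a)$ of $\mathcal E$, put $F_a=Fe_a$ and $m_a=m(e_a,\cdot)$. Define

$$\Psi(\Sigma)=q^{-1}\sum_am_a\Sigma m_a^\top,\qquad\mathcal T(Y)=q^{-1}\sum_aF_aYF_a^\top.$$

Since $Fm_aF^{-1}=F_a\otimes I$, we have $F\Psi(\Sigma)F^\top=(\mathcal T\otimes\mathrm{id})(F\Sigma F^\top)$.

*A gap for $\mathcal T$.* We use the Perron–Frobenius and Doeblin arguments. A map $\Xi(Y)=\sum_jA_jYA_j^\top$ is called completely positive. It depends linearly on its covariance $\sum_j\mathrm{vec}(A_j)\mathrm{vec}(A_j)^\top$, and every positive semidefinite covariance occurs. Cauchy–Schwarz applied to $\langle Z,\Xi Y\rangle=\sum_j\langle ZA_j,A_jY\rangle$ gives

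$$\|\Xi\|_{F\to F}^2\le\|\Xi(I)\|\,\|\Xi^*(I)\|.\tag{5}$$

The covariance of $\mathcal T$ is $FF^\top/q$. So for $Y\succeq0$, both $\mathcal TY$ and $\mathcal T^*Y$ lie between $K^{-2}$ and $K^2$ times $(\mathrm{tr}Y/q)I$. Brouwer's theorem gives positive semidefinite eigenvectors $P$ of $\mathcal T$ and $Q$ of $\mathcal T^*$, each of trace $q$. These bounds, and pairing $P$ with $Q$, give

$$\mathcal TP=\lambda P,\quad\mathcal T^*Q=\lambda Q,\quad K^{-2}\le\lambda\le K^2,\quad K^{-4}I\preceq P,Q\preceq K^4I.$$

Let $\Pi(Y)=\mathrm{tr}(QY)P/\mathrm{tr}(QP)$. Its covariance is $P\otimes Q/\mathrm{tr}(QP)\preceq K^{12}I/q$, while that of $\mathcal T/\lambda$ is at least $K^{-4}I/q$. With $\gamma=K^{-16}/2$, we can therefore write

$$\mathcal T/\lambda=\gamma\Pi+(1-\gamma)\Xi,$$

where $\Xi$ is completely positive, $\Xi P=P$ and $\Xi^*Q=Q$. For every $j$, $\Xi^j(I)\preceq K^4P\preceq K^8I$, and likewise for the adjoint. Hence $\|\Xi^j\|_{F\to F}\le K^8$ by (5). Since $\Xi\Pi=\Pi$,

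$$\mathrm{id}-\Pi=\Big(\sum_{j\ge0}(1-\gamma)^j\Xi^j\Big)(\mathrm{id}-\mathcal T/\lambda).\tag{6}$$

The series has norm $\lesssim1$, also after tensoring with an identity.

*Program.* Form $\widehat\Psi$ from $\widehat m$. For each $t$ in a grid of mesh at most $\epsilon$ on $[K^{-2},K^2]$, minimize $\|\widehat\Psi(\Sigma)-t\Sigma\|_F$ to accuracy $\epsilon$ over $(2K)^{-6}I\preceq\Sigma\preceq(2K)^6I$. Keep the best pair $(t,\Sigma)$.

On this feasible set, $\|\widehat\Psi(\Sigma)-\Psi(\Sigma)\|_F\lesssim\epsilon q$ by Lemma A.2. The matrix $F^{-1}(P\otimes I)F^{-\top}$ is feasible and is a $\lambda$-eigenvector of $\Psi$. Thus $Y=F\Sigma F^\top$ satisfies

$$\|(\mathcal T\otimes\mathrm{id})Y-tY\|_F\lesssim\epsilon q.$$

Pair with $Q\otimes I$. We have $\|Q\otimes I\|_F\lesssim q$ and $\langle Q\otimes I,Y\rangle\gtrsim q^2$, so $|t-\lambda|\lesssim\epsilon$. Now (6) gives $\|Y-P\otimes P'\|_F\lesssim\epsilon q$, where

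$$P'=\mathrm{tr}_1\big((Q^{1/2}\otimes I)Y(Q^{1/2}\otimes I)\big)/\mathrm{tr}(QP).$$

This matrix is positive definite with $\|P'^{\pm1}\|\lesssim1$. Therefore $\Sigma$ accurately estimates $\Sigma_*=F^{-1}(P\otimes P')F^{-\top}$.

*Balancing.* There is an isometry $O_1$ with $F\Sigma_*^{1/2}y=P^{1/2}(O_1y)P'^{1/2}$. Take a singular value decomposition $P'^{1/2}P^{1/2}=U\Lambda V^\top$. Set $g=\Lambda^{1/2}V^\top P^{-1/2}$ and $Oy=V^\top(O_1y)U$. Then $\|g^{\pm1}\|\lesssim1$ and

$$\mathrm{Ad}_g\,F\Sigma_*^{1/2}=(\Lambda\otimes\Lambda)^{1/2}O.$$

The trace form on $\mathcal E$ has matrix $1\oplus B$ and is invariant under conjugation. If $\Theta$ denotes transposition on $M_q$, then

$$B_*:=\Sigma_*^{1/2}(1\oplus B)\Sigma_*^{1/2}=O^\top(\Lambda\otimes\Lambda)\Theta O.$$

The orthogonal involution $\Theta$ commutes with $\Lambda\otimes\Lambda$, so $|B_*|=O^\top(\Lambda\otimes\Lambda)O$. Hence $N=\Sigma_*^{1/2}|B_*|^{-1/2}$ satisfies $\mathrm{Ad}_g\,FN=O$. Lemma A.2 supplies the estimates of $N^{\pm1}$. □

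## C MULTIPLICITY DESCENT

Use the notation of Theorem 4.3. A *tuple of multiplicity $k$* is a family $\pi=(\pi_a)_{a\le q^2}$ of $d\times d$ matrices, where $d=kq$. Its norm is given by

$$|\pi|^2=\frac1{qd}\sum_a\|\pi_a\|_F^2.$$

It is *exact* if $\pi_a=U(X_a\otimes I_k)U^\top$ for an orthogonal $U$. Let $\mathrm{err}(\pi)$ be its distance to the exact tuples. It is *flat* if

$$\sum_a\pi_a\pi_a^\top\preceq qI,\qquad\sum_a\pi_a^\top\pi_a\preceq qI,\qquad(\langle\pi_a,\pi_b\rangle)_{a,b}\preceq kI.$$

Exact tuples satisfy these with equality. Thus clipping makes any tuple flat without increasing its distance to any exact tuple. The tuple $L$ is exact of multiplicity $q$, so we may assume that $\widehat L$ is flat and $|\widehat L-L|\le\zeta$.

### C.1 Dilation and compression

Fix a flat $\pi$, a nearest exact tuple $\pi^0$, and $\delta=|\pi-\pi^0|$. Let $L_a,\widehat L_a$ act on the first factor of $\mathcal H=\mathbb R^{q^2}\otimes\mathbb R^d$. Define

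$$\Phi(Y)=q^{-1}\sum_aL_aYL_a^\top.$$

Define $\widehat\Phi$, $\Phi_\pi$ and $\Phi_0$ by the same formula with $\widehat L$, $\pi$ and $\pi^0$. The last two act on $d\times d$ matrices.

In suitable orthonormal coordinates, $\mathcal H=\mathbb R^q\otimes\mathbb R^{qd}$ and $L_a=X_a\otimes I$. Then $\Phi$ is the orthogonal projection onto the matrices $I_q\otimes\sigma$, which we call *invariant*. Likewise, $\Phi_0$ is the orthogonal projection onto the commutant of $\pi^0$. Both maps are unital, positive and trace-preserving.

Define $J:\mathbb R^d\to\mathcal H$ by

$$Jv=q^{-1/2}\sum_ae_a\otimes\pi_a^\top v,$$

and define $J_0$ likewise from $\pi^0$. Let $\mathrm{tr}_2$ be the partial trace over $\mathbb R^d$. Flatness gives

$$\|J\|\le1,\qquad\mathrm{tr}_2(JJ^\top)\preceq(k/q)I,\qquad\|J-J_0\|_F=\delta\sqrt d.$$

The map $J_0$ is an isometry. It satisfies $L_cJ_0=J_0\pi^0_c$, because $\sum_a\langle X_b,X_cX_a\rangle X_a=X_c^\top X_b$.

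The following inequality controls the noise on every adaptively chosen subspace that we use. If a matrix $R$ with values in $\mathcal H$ satisfies $\mathrm{tr}_2(RR^\top)\preceq\beta(k/q)I$, then

$$q^{-1}\sum_a\|(\widehat L_a-L_a)R\|_F^2\le\frac{\beta k}{q^2}\,\zeta^2q^3=\beta\zeta^2d.\tag{7}$$

**Lemma C.1 (Averaging).** *For $0\preceq Y\preceq I_d$, put*

$$G=\Phi(JYJ^\top),\qquad\widehat G=\widehat\Phi(JYJ^\top),\qquad G_0=J_0\Phi_0(Y)J_0^\top.$$

*Both $G$ and $\widehat G$ lie between $0$ and $I$, have partial trace at most $(k/q)I$, and have trace at most $d$. Moreover,*

$$\|\widehat G-G\|_F\le2\zeta\sqrt d,\qquad\|G-G_0\|_F\le2\delta\sqrt d.$$

*Proof.* The first claims follow from the bounds on $J$ and the flatness of $L,\widehat L$. Write $G=MM^\top$, where $M$ is the block row $q^{-1/2}(L_aJY^{1/2})_a$. Factor $\widehat G$ and $G_0=\Phi(J_0YJ_0^\top)$ in the same way. All three factors are contractions. Inequality (7) gives $\|\widehat M-M\|_F\le\zeta\sqrt d$, and flatness of $L$ gives $\|M-M_0\|_F\le\|J-J_0\|_F$. □

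For a rank-$jq$ orthogonal projector $P=VV^\top$ on $\mathcal H$, with $V^\top V=I$, write $L[P]=(V^\top L_aV)_a$. Define $\widehat L[P]$ likewise. Their norms and errors do not depend on the choice of $V$. Call $P$ *spread* if $\mathrm{tr}_2P\preceq4(k/q)I$.

**Lemma C.2 (Compression).** *Let $P$ have rank $jq$, and put $\ell(P)=\|P-\Phi P\|_F^2/(jq)$.*

1. *We have $|L[P]|^2=1-\ell(P)$. Some invariant projector $P_*$ of rank $jq$ satisfies $\|P-P_*\|_F^2\le2jq\,\ell(P)$.*
2. *If $P$ is spread, then $|\widehat L[P]-L[P]|\le2\zeta\sqrt{k/j}$.*
3. *If $P_*$ is any invariant projector of rank $jq$, and $P$ or $P_*$ is spread, then*

$$\mathrm{err}(\widehat L[P])\le2\|P-P_*\|_F/\sqrt{jq}+2\zeta\sqrt{k/j}.$$

*Proof.* We have $|L[P]|^2=\langle P,\Phi P\rangle/(jq)=1-\ell(P)$. Since $\Phi P=I_q\otimes\sigma$, it has an invariant top-$jq$ eigenprojector $P_*$. By Ky Fan,

$$\langle P,P_*\rangle=\langle\Phi P,P_*\rangle\ge\langle\Phi P,P\rangle.$$

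This proves item 1. Item 2 is (7) with $R=V$.

For item 3, principal vectors give orthonormal bases with $\|V-V_*\|_F\le\|P-P_*\|_F$. By flatness, replacing $V$ by $V_*$ changes the compression of either $L$ or $\widehat L$ by at most $2\|V-V_*\|_F/\sqrt{jq}$. Apply item 2 at whichever projector is spread, and note that $L[P_*]$ is exact. □

### C.2 Finding a direction to split

Let $k\ge2$, and let $(A_i)$ be an orthonormal basis of the traceless symmetric $d\times d$ matrices. Let $s=(s_i)$ range over a sample space of four-wise independent uniform signs. Such a space, of size polynomial in $d$, can be listed in polynomial time (Alon et al., 1986).

Put $A(s)=\sum_is_iA_i$. Let $Z_s$ maximize $\langle Z,\Phi_\pi A(s)\rangle$ over traceless symmetric contractions. Explicitly, $Z_s$ is $+1$ on the top $\lfloor d/2\rfloor$ eigenvectors of $\Phi_\pi A(s)$, is $-1$ on the bottom $\lfloor d/2\rfloor$, and is zero on any remaining one. Write $\tau=\mathrm{tr}/d$ and $\|H\|_2=\|H\|_F/\sqrt d$.

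**Lemma C.3.** *If $\delta\le2^{-15}$, then $\|\Phi_0Z_s\|_2\ge1/4$ for some $s$.*

*Proof.* The traceless symmetric part of the commutant has dimension $r=k(k+1)/2-1\ge k^2/2$. Put $C_i=\Phi_0A_i$. The sum $\sum_iC_i^2$ does not depend on the orthonormal basis $(A_i)$. It is therefore the sum of squares of an orthonormal basis of that $r$-dimensional space. By $O(k)$-invariance, it equals $(r/d)I$.

Set $H_s=\sqrt{d/r}\,\Phi_0A(s)$ and $\widehat H_s=\sqrt{d/r}\,\Phi_\pi A(s)$. Four-wise independence and $\mathrm{tr}(C_iC_lC_iC_l)\le\mathrm{tr}(C_i^2C_l^2)$ give

$$\mathbb E\,\tau(H_s^2)=1,\qquad\mathbb E\,\tau(H_s^4)\le3.$$

By Hölder's inequality, $\mathbb E\,\tau|H_s|\ge1/\sqrt3$.

Let $R,R_0$ have columns $\mathrm{vec}\,\pi_a$ and $\mathrm{vec}\,\pi^0_a$. Their norms are at most $\sqrt k$, and $\|R-R_0\|_F=\delta q\sqrt k$. Rearranging entries gives

$$\|\Phi_\pi-\Phi_0\|_F=q^{-1}\|RR^\top-R_0R_0^\top\|_F\le2\delta k.$$

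Hence $\mathbb E\|\widehat H_s-H_s\|_2^2\le4\delta^2k^2/r\le8\delta^2$.

Compare $Z_s$ with the feasible matrix $\frac12(\mathrm{sgn}H_s-\tau(\mathrm{sgn}H_s)I)$. Since $H_s$ is traceless and fixed by $\Phi_0$,

$$\|\Phi_0Z_s\|_2\,\|H_s\|_2\ge\tau(Z_sH_s)\ge\tfrac12\tau|H_s|-2\|\widehat H_s-H_s\|_2.$$

Taking expectations gives $\max_s\|\Phi_0Z_s\|_2\ge1/(2\sqrt3)-6\delta\ge1/4$. □

### C.3 One round

For each $s$, compute $\widehat G$ with $Y=(3I+Z_s)/4$ and fix an ordered eigenbasis. A *candidate* is the projector onto its top $jq$ eigenvectors, where $j$ is an integer with $k/128\le j<k$ and the $jq$th eigenvalue is at least $1/4$. Among all candidates for all $s$, select $P'$ maximizing $|\widehat L[P']|$. Output the clipped tuple $\widehat L[P']$.

**Lemma C.4 (Descent with repair).** *If $k\ge2$ and $\delta,\zeta\le2^{-15}$, then a candidate exists. The output has smaller multiplicity and error $O(\sqrt\zeta)$, independently of $\delta$, $k$ and $q$.*

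*Proof.* Every candidate satisfies $P\preceq4\widehat G$, so it is spread.

*Location of the cut.* Take $s$ from Lemma C.3. The eigenvalues $z_i$ of $\Phi_0Z_s$ lie in $[-1,1]$, have mean zero, and have mean square at least $1/16$. Their positive and negative parts thus each have mean at least $1/32$. Consequently at least $d/64$ of them are $\ge1/64$, and at least $d/64$ are $\le-1/64$. The nonzero eigenvalues of $G_0$ are the $d$ numbers $(3+z_i)/4\ge1/2$.

By Lemma C.1, both $G$ and $\widehat G$ are within $2^{-13}\sqrt d$ of $G_0$. By Hoffman–Wielandt, each has at most $d/256$ ordered eigenvalues that differ from those of $G_0$ by $1/512$ or more. Hence, whenever $|t-3/4|\le1/512$, the projector $P_t=\mathbf 1_{(t,\infty)}(G)$ has rank between $d/128$ and $127d/128$.

This projector is invariant, so its rank is $jq$ with $k/128\le j<k$. Also, at least $255d/256$ eigenvalues of $\widehat G$ exceed $1/4$. The top-$jq$ projector $P$ of $\widehat G$ is therefore a candidate.

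*Quality of the cut.* Put $\widehat P_t=\mathbf 1_{(t,\infty)}(\widehat G)$. For $a,b\in[0,1]$, we have $\int_0^1|\mathbf 1_{a>t}-\mathbf 1_{b>t}|\,2t\,dt=|a-b|(a+b)$. So (2) and Cauchy–Schwarz give Connes's inequality

$$\int_0^1\|P_t-\widehat P_t\|_F^2\,2t\,dt\le\|G-\widehat G\|_F\,\|G+\widehat G\|_F\le4\zeta d.$$

Choose $t$ in the window above with $\|P_t-\widehat P_t\|_F^2=O(\zeta d)$. The projectors $P$ and $\widehat P_t$ are nested, so

$$\|P-\widehat P_t\|_F^2=|\mathrm{rank}\,P_t-\mathrm{rank}\,\widehat P_t|\le\|P_t-\widehat P_t\|_F^2.$$

Thus $\|P-P_t\|_F^2=O(\zeta d)$. Since $P_t$ is invariant, $\ell(P)=O(\zeta)$.

*Selection.* Items 1 and 2 of Lemma C.2 give

$$|L[P']|\ge|\widehat L[P']|-O(\zeta)\ge|\widehat L[P]|-O(\zeta)\ge1-O(\zeta).$$

Hence $\ell(P')=O(\zeta)$. Items 1 and 3 now give $\mathrm{err}(\widehat L[P'])=O(\sqrt\zeta)$. □

### C.4 Proof of Theorem 4.3

Choose $c\le2^{-15}$ so small that the error in Lemma C.4 is at most $2^{-15}$. Start with $\pi=\widehat L$. After at most $q-1$ rounds, we have a flat tuple with $k=1$ and $\delta\le2^{-15}$. Each round examines polynomially many matrices of order at most $q^4$.

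One more averaging makes the error linear in $\zeta$. Apply Lemma C.1 with $Y=I$. Now $G_0=J_0J_0^\top=I_q\otimes\sigma_0$, where $\sigma_0$ is a rank-one projector. Also $G=I_q\otimes\sigma$ with $\|\sigma-\sigma_0\|_F\le2\delta$. So $G$ has $q$ eigenvalues above $3/4$ and all others below $1/4$. Its top-$q$ projector $P_*$ is invariant, and it is spread because $P_*\preceq2G$.

Let $P$ be a top-$q$ projector of $\widehat G$. The spectral gap and Ky Fan give

$$\tfrac14\|P-P_*\|_F^2\le\langle G,P_*-P\rangle\le\langle G-\widehat G,P_*-P\rangle.$$

Hence $\|P-P_*\|_F\le8\zeta\sqrt q$. By Lemma C.2, $\mathrm{err}(\widehat L[P])\le18\zeta$. Return this tuple after clipping. □

## D INITIALIZATION, REFINEMENT, AND THE MAIN THEOREM

### D.1 Global initialization

**Proposition D.1.** *Part (a) of Theorem 4.1 can be achieved with a constant $\Gamma_0=(2K)^{C_0}$ in place of $\Gamma$, at cost polynomial in $q,K,1/\eta$.*

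*Proof.* By Lemma B.2, $N^{-1}m(N\cdot,N\cdot)$ is the multiplication table of the orthonormal basis $X_a=Oe_a$. Lemmas B.1, B.2 and A.2 estimate it with relative error at most a known $\zeta\lesssim\epsilon$.

If $\zeta>c$, return any isometry $W\to\mathfrak g$. Its distance from $S$ is at most $(K+1)q\lesssim\epsilon q=\eta/\sqrt q$.

Otherwise apply Theorem 4.3. Its output is flat, so the map $\pi:e_a\mapsto\pi_a$ is a contraction. It accurately estimates $\mathrm{Ad}_U\,O$. Composing with the estimate of $N^{-1}$ gives an accurate estimate of $\mathrm{Ad}_{Ug}F$. Restrict it to $W$ and take traceless parts. The result is within $\lesssim\epsilon q$ of $\alpha S$. Here $\alpha$ is $\mathrm{Ad}_{Ug}$, composed with the negative transpose if Lemma B.1 required it, and $\|\alpha^{\pm1}\|\lesssim1$.

Finally, take a known $b\lesssim1$ bounding $\|(\alpha S)^{\pm1}\|$, and clamp the singular values of the estimate to $[1/b,b]$. By Mirsky's inequality, this is a nearest point of a set containing $\alpha S$. It therefore at most doubles the error. □

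### D.2 Sharp refinement

**Proposition D.2.** *Suppose $\eta\le\sqrt q/(100K^5)$. Given $\rho$ with $\|\beta^{-1}\rho S^{-1}-I\|_F\le1/25$ for some automorphism $\beta$, one can achieve part (b) of Theorem 4.1, with $\|\alpha^{\pm1}\|\le2K^2$. The cost is polynomial in $q$ and $\log(2+1/\eta)$.*

*Proof.* Define $p:\mathrm{End}(\mathfrak g)\to\mathfrak g$ by

$$\mathrm{tr}(p(M)X)=\mathrm{tr}(M\,\mathrm{ad}_X)/(2q)\qquad(X\in\mathfrak g).$$

By (3), $p(\mathrm{ad}_X)=X$ and $\|p(M)\|_F\le\|M\|_F/\sqrt{2q}$. Automorphisms preserve the trace form, so $p(\beta M\beta^{-1})=\beta p(M)$. Differentiating gives $p([\mathrm{ad}_X,M])=[X,p(M)]$. Iterate

$$\mathcal N(\rho)x=p\big(\rho\circ\widehat\mu(x,\cdot)\circ\rho^{-1}\big).$$

*One step.* Since $\mathcal N(\beta\rho)=\beta\mathcal N(\rho)$, we may analyze a step with $\rho=RS$, where $R=I+u$ and $t=\|u\|_F\le1/25$. We have

$$R\,\mathrm{ad}_XR^{-1}=\mathrm{ad}_X+[u,\mathrm{ad}_X]-[u,\mathrm{ad}_X]uR^{-1}.$$

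Therefore $\mathcal N(\rho)=(I+v+w)S+\nu$, where

$$v=\mathrm{ad}_{p(u)},\qquad wX=-p([u,\mathrm{ad}_X]uR^{-1}),\qquad\nu x=p\big(\rho\,(\widehat\mu-\mu)(x,\cdot)\,\rho^{-1}\big).$$

Put $b=K^2\eta/\sqrt q$, so that $K^3b\le1/100$. By (3), $\sum_a\|[u,\mathrm{ad}_{E_a}]\|_F^2\le8qt^2$. Hence

$$\|v\|_F\le t,\qquad\|w\|_F\le\frac{2t^2}{1-t},\qquad\|\nu\|_F\le\frac{1+t}{1-t}\,\frac b{\sqrt2}.$$

The map $e^{-v}$ is an automorphism of norm at most $e^t$, and $\|e^{-v}(I+v)-I\|_F\le t^2$. It follows that

$$e^{-v}\mathcal N(\rho)=(I+w')S+\nu',\qquad\|w'\|_F\le4t^2,\qquad\|\nu'\|_F\le0.8\,b.\tag{8}$$

*Iteration.* The new relative error is at most $4t^2+0.8Kb\le0.16\,t+0.8Kb$, which is again below $1/25$. After $O(\log(1/b))$ steps, $t\le Kb$. One further step gives an iterate $\rho=\beta\rho'$, for some automorphism $\beta$, such that by (8)

$$\|\rho'-S\|_F\le4K^3b^2+0.8\,b\le0.84\,b.$$

In particular, $\|\rho'^{\pm1}\|\le K':=1.01K$.

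*Output frame.* Write $\beta$ as $\mathrm{Ad}_g$, possibly preceded by the negative transpose, which is an isometry. Compute

$$H=I/q+\sum_a(\rho e_a)(\rho e_a)^\top.$$

The identity $\sum_aE_aYE_a^\top=\mathrm{tr}(Y)I-Y/q$, applied to $Y=g^{-1}g^{-\top}$, shows that $H$ lies between $K'^{-2}$ and $K'^2$ times $\|g^{-1}\|_F^2\,gg^\top$. Thus $H^{-1/2}g$ has condition number at most $K'^2$.

Return $\widehat\rho=\mathrm{Ad}_{H^{-1/2}}\rho$, and put $\alpha=\mathrm{Ad}_{H^{-1/2}}\beta$. Then $\alpha^{-1}\widehat\rho=\rho'$ and $\|\alpha^{\pm1}\|\le K'^2$. Consequently $\|\widehat\rho-\alpha S\|_F\le0.84K'^2b\le K^2b$ and $\|\widehat\rho^{\pm1}\|\le K'^3\le2K^3$. □

### D.3 Proof of Theorem 4.1

Put $\eta_*=\sqrt q/(100K^5\Gamma_0^2)$, and choose $C$ so that $\Gamma\ge100K^5\Gamma_0^2$. If $\eta>\eta_*$, return the output of Proposition D.1.

Otherwise run that proposition with the valid noise bound $\eta_*$. Its output satisfies

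$$\|\alpha^{-1}\rho S^{-1}-I\|_F\le K\Gamma_0^2\eta_*/\sqrt q\le1/25.$$

Proposition D.2 then gives both (a) and (b). Initialization always uses a noise bound of at least $\eta_*$, so its cost is polynomial in $q$ and $K$. □

## E LOWER BOUNDS

Take $W=\mathfrak g$. In each case the common table is $\mu_{S_0}$. We separate the two maps by a quadratic function of $\rho$ that automorphisms leave unchanged.

*Proof of Theorem 4.2(a).* Let $t=\eta/\sqrt{2qn}\le1$, $S_0=I$ and $S_1=(1+t)I$. Both maps are admissible, and $\|\mu_{S_1}-\mu_{S_0}\|_F=\eta$. Put

$$f(\rho)=\sum_a\mathrm{tr}\big(\rho(E_a)\,\rho(E_a^\top)\big).$$

Then $f(S_1)-f(S_0)\ge2tn$. If $\|\alpha^{-1}\rho-S_i\|_F\le e\sqrt n$, Cauchy–Schwarz gives $|f(\rho)-f(S_i)|\le(4e+e^2)n$. If this holds for both $i$, with possibly different automorphisms, then $t\le4e+e^2$. So $e\ge t/5$, and $e\sqrt n\ge\eta/(8\sqrt q)$. □

*Proof of Theorem 4.2(b).* Let $E=E_{1q}$ and $E'=E_{q1}$ be matrix units. Let $\mathfrak n$ be spanned by the off-diagonal matrix units in the first row and the last column. Put $\kappa=K/2$. Let $S_0$ multiply $\mathfrak n$ by $\kappa$ and $\mathfrak n^\perp$ by $1/\kappa$. Define

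$$uX=X_{q1}E,\qquad t=\frac{\kappa^3\eta}{3\sqrt{2q}}\le1,\qquad S_1=(I+tu)S_0.$$

Since $u^2=0$ and $\|u\|=1$, both maps are admissible.

For all $X,Y$, we have $[uX,uY]=0$ and $[E,Y]\in Y_{q1}(E_{11}-E_{qq})+\mathfrak n$. In particular, $u[E,Y]=0$. Hence $\mu_{I+tu}=\mu_I+t\omega$ exactly, where

$$\omega(X,Y)=X_{q1}[E,Y]-Y_{q1}[E,X]-\mathrm{tr}([E,X]Y)\,E.$$

The diagonal terms cancel, so $\omega$ takes values in $\mathfrak n$. It is antisymmetric. It vanishes when $X\in\mathfrak n$, because then $X_{q1}=0$ and $[E,X]=0$. Each of its three terms has Frobenius norm $\|\mathrm{ad}_E\|_F=\sqrt{2q}$. Therefore

$$\|\mu_{S_1}-\mu_{S_0}\|_F=t\kappa^{-3}\|\omega\|_F\le\eta.$$

Now put $f(\rho)=\mathrm{tr}((\rho E')^2)$. Since $S_0E'=E'/\kappa$ and $S_1E'=(E'+tE)/\kappa$, we have $f(S_0)=0$ and $f(S_1)=2t/\kappa^2$. If $\|\alpha^{-1}\rho-S_i\|\le e$, then

$$|f(\rho)-f(S_i)|\le2\sqrt2\,e/\kappa+e^2.$$

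If this holds for both $i$, then $t\le2\sqrt2\,\kappa e+(\kappa e)^2$, which forces $\kappa e\ge t/4$. Thus

$$e\ge\frac{K^2\eta}{48\sqrt{2q}}\ge\frac{K^2\eta}{70\sqrt q}.\qquad\square$$
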